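# Hidden Joins: The Cost of ILP Modulo Data over Separately Indexed Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver for ILP Modulo Data reasons about linear constraints and consults a database when it needs rows. We determine how much of the database it has to see, for every fixed existential query, when each table is indexed on its own. The answer is governed by the size $h$ of the largest equality join that the constraints can simulate. For $n$-row tables of $L$-bit integers, the optimal traffic between solver and tables is $\min(h,n)$ bits, up to a factor $O(L^2)$. A single randomized procedure, using range trees, runs in expected time polynomial in $\min(h,n)$ and $L$. For queries that are systems of linear inequalities, with parameters and auxiliary integer variables allowed, we prove a decidable dichotomy. On $O(\log n)$-bit data, either the procedure takes polylogarithmic expected time after near-linear indexing, or every bounded-error algorithm must exchange $\Omega(n)$ bits with the tables. The lower bounds need no complexity hypothesis.

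## I. Introduction

Database systems scale because indexes let them answer many questions after touching very few rows. A constraint solver attached to a database should inherit this ability, especially when an analyst solves one model repeatedly with different budgets and targets.

Manolios, Papavasileiou and Riedewald [1] proposed such a solver. Their logic $\Delta$ combines linear integer arithmetic with relational operators. For its existential fragment $\exists\Delta$, they pair an ILP solver with a procedure that examines one table membership constraint at a time. Their experiments favor this lazy design over copying the tables into a formula. This raises a basic question: for which queries can a lazy solver avoid reading the data?

An equality join is an obvious obstacle, since two separately indexed tables cannot be intersected cheaply in the worst case. We show that it is the only obstacle, provided that we also count joins which the constraints enforce indirectly. We call these *hidden joins*.

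Throughout, the query is fixed, and constants and exponents may depend on it. Each table is indexed separately and has at most $n$ rows of $L$-bit integers. Let $h(L)$ be the size of the largest hidden join, and let $\eta=\min(h(L),n)$.

1. For every existential query, the optimal traffic between solver and tables is $\eta$ bits, up to a factor $O(L^2)$ (Theorem 1).
2. For every existential query, one lazy procedure runs in expected time $(\eta L)^{O(1)}$ after near-linear indexing. It is always correct and does not need to know $h$ (Theorem 2).
3. For every system of linear inequalities, $h(L)$ is either $L^{O(1)}$ or $2^{\Omega(L)}$. A decidable condition on a polyhedral cone tells which (Theorem 3).

The third result separates polylogarithmic time from linear traffic on $O(\log n)$-bit data, and it extends to optimization. Its main ingredient is geometric. In the tractable case, any $L^{O(1)}$ solutions can be recombined into a solution that takes each row from a different one of them.

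**Paper Structure:** Section II gives an example. Section III defines hidden joins and relates them to communication. Section IV presents the decision procedure, and Section V proves the dichotomy. Section VI gives applications, Section VII discusses related work, and Section VIII concludes.

## II. Motivating Example

A utility buys one contract from each of three suppliers. Table $T_i$ lists the quantities that supplier $i$ offers, and the unit prices are 2, 3 and 4. Given a demand $y_1$ and a budget $y_2$, we seek $x_i\in T_i$ with
$$x_1+x_2+x_3\ge y_1,\qquad 2x_1+3x_2+4x_3\le y_2 .$$
The feasible region is a full-dimensional wedge, so it implies no equation. Nevertheless, the query can simulate a join.

Let $\Lambda=7^b$, and let $\lambda_1,\lambda_2,\lambda_3<\Lambda$ have only the digits 0 and 1 in base 7. Consider the offers $x=(\lambda_1,\,2\Lambda-2\lambda_2,\,\lambda_3)$, with $y=(2\Lambda,6\Lambda)$. If the $\lambda_i$ are equal, both constraints hold. Otherwise, look at the highest position where their digits differ. If $\lambda_2$ has a 1 there, the demand is missed. If it has a 0, the budget is exceeded.

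On such tables, feasibility amounts to set intersection, and no per-table index avoids linear traffic. With only the first two suppliers, our results give polylogarithmic time. With two suppliers who charge the same price, linear traffic is needed again. The boundary therefore depends on the coefficients, and the shape of the query does not determine it.

## III. Queries and Hidden Joins

### A. The Model

**Definition 1 (Query).** A *query* is a Presburger formula $\varphi(y;x_1,\dots,x_k)$ with $k\ge2$, where $y$ and each $x_i$ are tuples of integer variables. A *solution* is an integer point satisfying $\varphi$. An *instance* supplies a value of the *parameter* $y$ and tables $T_1,\dots,T_k$. It is *satisfiable* if some solution with this parameter has $x_i\in T_i$ for all $i$.

Every $\exists\Delta$ formula over concrete tables is a query. The decomposition in [1, Section IV] introduces one witness row per table occurrence, and the other unknowns are existentially quantified. Input tables in $\Delta$ are nonempty, so a witness that is only conditionally needed can be drawn from its table anyway. Symbolic entries $v+c$ over a fixed set of symbols are also covered: one column names $v$ and another stores $c$.

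All entries and parameters lie in $[-2^L,2^L]$, and $U_i$ denotes the set of all possible rows for $T_i$ in this range. Each table has at most $n$ rows, and $n,L\ge2$. Tables are sets, so we may assume $\log n=O(L)$.

Each table is held by its own *engine*, which may preprocess it in any way. The solver knows $y$ and exchanges messages with the engines. The *traffic* is the number of bits exchanged. This model includes any algorithm that reads separately built indexes, since a memory probe on a machine with $w$-bit words costs $O(w)$ bits. It excludes indexes built from several tables together.

Our lower bounds treat the $k$ tables as independent inputs. Our upper bounds also hold when some of them coincide.

### B. Hidden Joins

Given points $p^1,\dots,p^h$ with the same parameter $y$, the *mixture* with indices $t_1,\dots,t_k$ is the point $(y;p^{t_1}_1,\dots,p^{t_k}_k)$.

**Definition 2 (Hidden Join).** Let $i\ne j$. A *hidden join* of size $h$ between positions $i$ and $j$ is a list of $h$ solutions with the same parameter, such that every mixture that is a solution has $t_i=t_j$. We write $h(L)$ for the largest size of a hidden join within range, taking $h(L)=1$ if there is none. We put $\eta=\min(h(L),n)$.

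**Lemma 1 (Essential Rows).** Fix $y$, sets $X_l\subseteq U_l$, and positions $i\ne j$. For $r\in X_i$, let $N(r)$ be the set of $j$-th rows of the solutions in $X_1\times\dots\times X_k$ whose $i$-th row is $r$. In any $Y\subseteq X_i$, at most $h(L)$ rows $r$ satisfy
$$N(r)\not\subseteq\bigcup_{r'\in Y\setminus\{r\}}N(r').$$

*Proof.* For each such $r$, choose a solution $p^r$ in the product whose $i$-th row is $r$ and whose $j$-th row lies outside the union. Every mixture of these solutions lies in the product. If a mixture is a solution and takes its $j$-th row from $p^r$, its $i$-th row must therefore be $r$. So the $p^r$ form a hidden join. ∎

### C. Communication

**Fact 1 (Disjointness [2]).** Two parties holding subsets of $\{1,\dots,m\}$ need $\Omega(m)$ bits of communication to decide, with error probability at most $1/3$, whether the subsets intersect.

**Theorem 1.** Fix a query, with each table held by its own engine. If $\eta\ge2$, every algorithm with error probability at most $1/3$ has worst-case traffic $\Omega(\eta)$. A deterministic algorithm with unrestricted local computation achieves traffic $O(\eta L^2)$.

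*Proof.* Take a hidden join $p^1,\dots,p^\eta$ between $i$ and $j$. Given index sets $G$ and $H$, put
$$T_i=\{p^t_i:t\in G\},\qquad T_j=\{p^t_j:t\in H\}.$$
Let every other $T_l$ contain all the rows $p^t_l$. The instance is satisfiable exactly when $G$ meets $H$. One party simulates engine $i$ and the other simulates everything else, so Fact 1 gives the lower bound.

Sending the tables costs $O(nL)$ bits. It remains to achieve $O(hL^2)$, where $h=h(L)$. For sets $Y_l\subseteq U_l$ with $l\ne j$, consider the rows of $U_j$ that form no solution with rows from these sets. Call this set of rows *short* if each $Y_l$ has at most $h$ rows. A short set can be described in $O(hL)$ bits.

Suppose the instance is unsatisfiable. Enlarge the tables to a maximal family of sets $B_l\subseteq U_l$ whose product contains no solution. Then $B_j$ consists of exactly the rows that form no solution with the other $B_l$. By Lemma 1, while one of those other sets has more than $h$ rows, we can delete a row from it without affecting this description. Hence every $B_j$ is short.

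The algorithm broadcasts $y$ and declares all solutions in range with this parameter *live*. In each round, some engine $j$ announces a short superset of $T_j$ that excludes at least a $1/k$ fraction of the live solutions. These cease to be live. The algorithm answers "unsatisfiable" if nothing is live, and "satisfiable" if no engine can make an announcement.

A solution drawn from the tables always stays live. On an unsatisfiable instance, the sets $B_j$ together exclude every solution, so one of them can always be announced. The answer is thus correct. There are $2^{O(L)}$ solutions in range, and hence $O(L)$ rounds. ∎

## IV. A Lazy Decision Procedure

The upper bound of Theorem 1 lets the engines perform arbitrary computations. We now give a procedure that needs just one database operation. The call $\mathrm{Lookup}(T,X)$ returns a uniformly random row of $T\cap X$, or $\bot$ if there is none.

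### A. Sampling and Learning

The procedure replaces the last table by the set of all rows that have not been ruled out. It samples a candidate from this relaxed instance and checks it against the real table. If the check fails, it rules out every row that could have completed the candidate.

A call has positions $i\le j$ and a *context* $X$, consisting of explicitly described sets $X_l\subseteq U_l$ for $l<i$ and $l>j$. It concerns the solutions in
$$X_1\times\dots\times X_{i-1}\times T_i\times\dots\times T_j\times X_{j+1}\times\dots\times X_k .$$
There are two routines:

- $\mathrm{Sample}(i,j,X)$ returns a uniformly random row among those of $T_i$ that occur in such a solution, or $\bot$ if there is none.
- $\mathrm{Shadow}(i,j,X)$ returns the set of $j$-th rows of such solutions when $T_j$ is replaced by $U_j$.

```
Shadow(j, j, X): compute the projection by arithmetic alone
Sample(j, j, X): return Lookup(T_j, Shadow(j, j, X))

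Shadow(i, j, X) and Sample(i, j, X), for i < j:
  N := ∅
  repeat
    r := Sample(i, j-1, X with X_j := U_j \ N)
    if r = ⊥: Shadow returns N, and Sample returns ⊥
    N(r) := Shadow(i+1, j, X with X_i := {r})
    in Sample only: if Lookup(T_j, N(r)) ≠ ⊥, return r
    N := N ∪ N(r)
```

The call $\mathrm{Sample}(1,k,\emptyset)$ decides the instance. Fixing the returned row and continuing at the next position produces a solution.

**Lemma 2 (Number of Calls).** Both routines meet their specifications. The expected number of recursive calls and lookups is $O((\eta\log n)^{k-1})$.

*Proof.* We use induction on $j-i$. The case $i=j$ is immediate. For $i<j$, each iteration draws $r$ uniformly from the *eligible* rows of $T_i$, namely those with $N(r)\not\subseteq N$. The drawn row becomes ineligible. Hence Shadow terminates with the union of all the $N(r)$, as required.

Call $r$ *good* if $N(r)$ meets $T_j$. Until a good row is drawn, $N$ is disjoint from $T_j$, so all good rows are eligible. The first good row drawn is therefore uniform among the good rows. Sample returns $\bot$ only if there are none.

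The rows drawn by Shadow have the same distribution as the rows kept by the following process: scan $T_i$ in random order, and keep each row that enlarges the union. Condition on the set of the first $t$ rows scanned. The last of them is uniform in that set, so by Lemma 1 it is kept with probability at most $\eta/t$. The expected number of rows drawn is thus at most $\eta(1+\ln n)$. Sample stops no later.

Let $c_g$ bound the expected number of calls when $j-i=g$, over all contexts. Each call uses fresh randomness, so
$$c_g\le 1+\bigl(2\eta(1+\ln n)+1\bigr)c_{g-1}.$$
Finally, each lookup can be charged to the Shadow call that precedes it. ∎

### B. Implementation

**Fact 2 (Quantifier Elimination [3]).** Every Presburger formula is effectively equivalent to a Boolean combination of linear inequalities and congruences.

**Fact 3 (Range Trees [4]).** In fixed dimension, $n$ points can be indexed in $n\log^{O(1)}n$ operations. Counting the points in an axis-parallel box then takes $\log^{O(1)}n$ operations, as does an insertion or deletion (amortized). The stored subtree counts also allow uniform sampling from a box within this bound.

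**Theorem 2.** For every fixed query, each table can be indexed on its own in time $nL^{O(1)}$, with amortized update time $L^{O(1)}$. Given these indexes and any parameter in range, a Las Vegas algorithm finds a solution in the tables, or reports that none exists, in expected time $(\eta L)^{O(1)}$.

*Proof.* We choose a finite set $\mathcal L_j$ of integer linear forms and a modulus $\mu_j$ for each position $j$. A *box* at position $j$ is a subset of $U_j$ given by a residue vector modulo $\mu_j$ and an interval for each form in $\mathcal L_j$.

The choices are made for $j=k,k-1,\dots,1$. Consider the statement that $\varphi$ holds for some $x_{j+1},\dots,x_k$ in given boxes. For each choice of residues, this is a fixed Presburger formula in $y,x_1,\dots,x_j$ and the interval endpoints. Apply Fact 2 to these finitely many formulas. Let $\mathcal L_j$ contain the coordinate forms and the $x_j$-parts of the resulting inequalities. Let $\mu_j$ be a common multiple of the moduli.

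After numbers are substituted for everything except $x_j$, each formula defines a union of $O(1)$ boxes in $U_j$. Their endpoints can be clipped to $L+O(1)$ bits.

In a call $\mathrm{Shadow}(j,j,X)$, the sets before position $j$ are singletons. We can therefore execute the call by substituting every combination of boxes from $X_{j+1},\dots,X_k$. The union of $b$ boxes, and also its complement, splits into $O(b^{|\mathcal L_j|})$ disjoint boxes when we cut at all endpoints. After $m$ calls, each set $N$ is a union of at most $m$ such projections. Downward induction on $j$ shows that every set in use consists of $m^{O(1)}$ boxes.

For each residue class of $T_j$, store the points $(f(r))_{f\in\mathcal L_j}$ in a range tree. A lookup counts the rows in each disjoint box, chooses a box in proportion to its count, and samples from it. The first $m$ calls thus take time $(mL)^{O(1)}$.

Let $E=O((\eta\log n)^{k-1})$ bound the expected number of calls. Restart the procedure with budgets of $1,2,4,\dots$ calls. By Markov's inequality, a budget of at least $2^sE$ fails with probability at most $2^{-s}$. So the probability of continuing for $s$ rounds past the first budget above $E$ is at most $2^{-s(s-1)/2}$. The expected time is $(EL)^{O(1)}$. ∎

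## V. The ILP Fragment

**Definition 3 (ILP Query).** An *ILP query* has the form
$$\exists u\ \ A\,(y;x_1,\dots,x_k)+Bu\ge c,$$
where $A$, $B$ and $c$ are fixed and integral, and $u$ is a possibly empty tuple of integer variables. Its *cone* is
$$C=\{w\in\mathbb R^d: Aw+Bu\ge0\text{ for some real }u\}.$$

Fourier–Motzkin elimination gives a finite set $\mathcal A$ of integer vectors with $C=\{w:a\cdot w\ge0\text{ for all }a\in\mathcal A\}$. We refer to the members of $\mathcal A$ as inequalities.

A point $w$ has a parameter block and $k$ table blocks. For $I\subseteq\{1,\dots,k\}$, let $w_I$ be $w$ with all blocks outside $I$ set to zero, including the parameter block. We abbreviate $a\cdot w_{\{i\}}$ to $a\cdot w_i$. An inequality $a$ *ignores* $w$ if $a\cdot w_i=0$ for every table $i$.

### A. Locks

**Definition 4 (Lock).** A *lock* on a set $S$ of at least two tables consists of faces $F_1\subseteq\dots\subseteq F_R$ of $C$ and vectors $z^\ell\in\operatorname{span}F_\ell$ with $z^\ell=z^\ell_S$. Every nonempty $I\subsetneq S$ must be *cut*: there are a level $\ell$ and an $a\in\mathcal A$ such that

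- $a$ vanishes on $F_\ell$,
- $a$ ignores $z^1,\dots,z^{\ell-1}$, and
- $a\cdot z^\ell_I<0$.

With one level, a lock is a direction along a face in which the tables of $S$ can move together, while no proper part of them can move alone. In Section II this direction is $(1,-2,1)$. Several levels let different columns move at different scales.

**Theorem 3 (Dichotomy).** Fix an ILP query that has at least one solution, and suppose that its tables are indexed separately.

1. If its cone has no lock, then $h(L)=L^{O(1)}$. After indexing in time $nL^{O(1)}$, every instance is solved in expected time $L^{O(1)}$.
2. If its cone has a lock, then $h(L)=2^{\Omega(L)}$. Every bounded-error algorithm has worst-case traffic $\Omega(n)$, already for some $L=O(\log n)$.

It is decidable which case holds.

The proof uses three lemmas. The first removes the constants and the auxiliary variables.

**Fact 4 (Integer Points [5]).** The integer points of a rational polyhedral cone form a finitely generated monoid. The integer points of a rational polyhedron form a finite union of translates of this monoid for its recession cone.

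**Lemma 3 (Reduction to the Cone).** The solution set of an ILP query equals $W+D\,(C\cap\mathbb Z^d)$ for some finite $W\subseteq\mathbb Z^d$ and integer $D\ge1$.

*Proof.* Apply Fact 4 in the space that includes $u$, and project. The solution set is $W_0+\Gamma$, where $W_0$ is finite and the monoid $\Gamma\subseteq C\cap\mathbb Z^d$ has finitely many generators $g_s$.

Each generator of $C\cap\mathbb Z^d$ lifts to a rational solution of $Aw+Bu\ge0$, so a positive multiple of it lies in $\Gamma$. Hence $D(C\cap\mathbb Z^d)\subseteq\Gamma$ for some $D$. Take $W=W_0+\{\sum_s\nu_sg_s:\nu_s\in\{0,\dots,D-1\}\}$. ∎

### B. From Locks to Hidden Joins

**Lemma 4 (Amplification).** Suppose $C$ has a lock on $S$. For every $b\ge1$ there are $2^b$ integer points of $C$, with $O(b)$-bit entries and agreeing outside $S$, such that every mixture whose indices on $S$ are not all equal lies outside $C$.

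*Proof.* Once we fix the level and inequality that cut each $I$, the conditions on the $z^\ell$ are rational, linear and homogeneous. We may thus take the $z^\ell$ integral. Choose integer points $u^\ell$ in the relative interior of $F_\ell$, scaled so that $u^\ell+z^\ell\in C$.

Let the integer $K$ exceed every $|a\cdot z^\ell_I|$, and put $\Lambda=K^b$. For $t\in\{0,1\}^b$, let $\lambda_t$ be $t$ read in base $K$. Define
$$p^t=\sum_{\ell=1}^R M^{R-\ell}\,(\Lambda u^\ell+\lambda_tz^\ell),$$
where $M$ is a large constant multiple of $\Lambda$. Each summand lies in $C$, since $0\le\lambda_t\le\Lambda$.

Let $q$ be a mixture whose indices $t_i$, for $i\in S$, are not all equal. Let $I_\beta$ be the set of $i\in S$ for which digit $\beta$ of $t_i$ is 1. Take the highest $\beta$ with $I_\beta\notin\{\emptyset,S\}$, and let $a$ cut $I_\beta$ at level $\ell$.

The levels before $\ell$ contribute nothing to $a\cdot q$, because $a$ vanishes on their faces and ignores their vectors. At level $\ell$ we have $a\cdot u^\ell=a\cdot z^\ell=0$, so the digits above $\beta$ contribute nothing either. Therefore
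$$\sum_{i\in S}\lambda_{t_i}\,a\cdot z_i^\ell=\sum_{\gamma\le\beta}K^\gamma\,a\cdot z^\ell_{I_\gamma}\le-K^\beta+(K^\beta-1)=-1 .$$
The later levels contribute $O(\Lambda M^{R-\ell-1})$. Hence $a\cdot q<0$. ∎

### C. Recombining Solutions

For the converse, we must recombine points of $C$ without leaving $C$. The difficulty is that the absence of a lock only gives mixtures that are *nearly* feasible, with errors of different magnitudes in different inequalities. We absorb these errors by proving a stronger statement, in which the mixture gains slack wherever the given points are spread out.

**Lemma 5 (Recombination).** Suppose $C$ has no lock, and let $S$ be a nonempty set of tables. There is a constant $c$ with the following property.

Let $P$ be a list of at least $L^c$ integer points of $C$, with entries in $[-2^L,2^L]$, that agree outside $S$. For each $a\in\mathcal A$, let $\theta_a\ge0$ be an integer such that, for some $i\in S$, the values $a\cdot p_i$ for $p\in P$ are pairwise at least $\theta_a$ apart.

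Then some mixture $q$ takes its blocks in $S$ from distinct members of $P$ and satisfies $a\cdot q\ge\theta_a$ for all $a\in\mathcal A$.

*Proof.* We use induction on $|S|$. If $|S|=1$, the values $a\cdot p$ are nonnegative and pairwise at least $\theta_a$ apart. At most one member has $a\cdot p<\theta_a$, so $|\mathcal A|+1$ members suffice.

Let $|S|\ge2$. We use an integer constant $M$, fixed at the end. Constants in $O(\cdot)$ do not depend on $M$. We pass to sublists a constant number of times, losing a factor $L^{O(1)}$, a square root, or a constant factor each time. For large $c$, all the lists below are therefore long enough.

*Step 1: uniform scales.* Each $a\cdot p$ has only $O(L)$ possible binary lengths. Pass to a sublist on which
$$s_a\le a\cdot p\le2s_a$$
for every $a$, where $s_a$ is zero or a power of two. Define the *thresholds*
$$\tau_a=\frac{\max(s_a,\theta_a,1)}{4k}.$$

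For each $a$, each $i\in S$ and each threshold $\tau$, we arrange that the values $a\cdot p_i$ are either pairwise within $\tau$, or pairwise more than $M\tau$ apart. In the second case we say that they are *spread at* $\tau$. To arrange this, divide the line into intervals of length $\tau$. If some interval holds $\sqrt{|P|}$ members, keep those. Otherwise at least $\sqrt{|P|}$ intervals are occupied, and we keep one member from every $(M+1)$-th occupied interval.

Call $a$ *quiet* if none of its tables is spread at $\tau_a$. In that case $\theta_a\le\tau_a$, and every mixture $q$ has $a\cdot q\ge s_a-k\tau_a$.

- If $\theta_a=0$, this is at least $-1/4$, so $a\cdot q\ge0$ by integrality.
- If $\theta_a\ge1$, then $\theta_a\le\tau_a$ forces $\tau_a=s_a/(4k)$, so $a\cdot q\ge3s_a/4\ge\theta_a$.

Thus every mixture meets the requirement for every quiet inequality. If all inequalities are quiet, we are done.

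Call the other inequalities *loud*. For loud $a$, let $\sigma(a)\ge\tau_a$ be the largest threshold at which one of its tables is spread. Let $\sigma_1>\dots>\sigma_R$ be the distinct values of $\sigma(a)$, and let $J_\ell$ contain the loud inequalities with $\sigma(a)=\sigma_\ell$. Define
$$F_\ell=\{w\in C: a\cdot w=0\text{ for all }a\in J_\ell\cup\dots\cup J_R\},\qquad F_{R+1}=C.$$
These faces form an increasing chain.

*Step 2: nearly feasible exchanges.* Let $p,p'$ be distinct members, and put $v=p'-p$. Each inequality in $J_\ell\cup\dots\cup J_R$ has value at most $8k\sigma_\ell$ on all members.

Any inequality that vanishes on $F_\ell$ is bounded on $C$ by a constant times the sum of these inequalities. This can be checked on the finitely many generators of $C$, since the sum is positive on every generator outside $F_\ell$. Hence $|a\cdot v|=O(\sigma_\ell)$ whenever $a$ vanishes on $F_\ell$. Moreover, the maximality of $\sigma(a)$ gives $|a\cdot v_i|\le\sigma_\ell$ for all $a\in J_{\ell+1}\cup\dots\cup J_R$ and all $i$.

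The span of $F_\ell$ is the common kernel of the inequalities that vanish on it. The distance from a vector to the kernel of a linear map is at most a constant times the norm of its image, and only finitely many maps occur here. So there is a vector $z^\ell=z^\ell_S$ in $\operatorname{span}F_\ell$, ignored by all of $J_{\ell+1},\dots,J_R$, such that
$$|a\cdot(z^\ell-v)_I|\le c_1\sigma_\ell\quad\text{for all }a\text{ and }I.\tag{1}$$
Here $c_1$ does not depend on $M$.

The faces $F_1,\dots,F_R$ and the vectors $z^\ell$ do not form a lock, so some nonempty $I\subsetneq S$ is not cut. Each $a\in J_\ell$ vanishes on $F_\ell$ and ignores the earlier vectors, and therefore has $a\cdot z_I^\ell\ge0$. By (1),
$$a\cdot(p'-p)_I\ge-c_1\sigma(a)\quad\text{for all loud }a.\tag{2}$$
Color the ordered pair $(p,p')$ with one such $I$.

*Step 3: a repair vector.* We claim that no inequality of $J_\ell$ vanishes on $F=F_{\ell+1}$. Suppose $a_0\in J_\ell$ does. Take $z=z^\ell$ from any pair in Step 2, and let $i$ be a table at which $a_0$ is spread at $\sigma_\ell$. If $M>c_1$, then (1) gives $a_0\cdot z_i\ne0$.

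Since $z\in\operatorname{span}F$, there is a minimal $S'\subseteq S$ with $i\in S'$ and $z_{S'}\in\operatorname{span}F$. We have $|S'|\ge2$, because $a_0\cdot z_i\neq0$. For nonempty $I\subsetneq S'$, we have $z_I\notin\operatorname{span}F$, since otherwise $I$ or $S'\setminus I$ would contradict minimality.

Some inequality that vanishes on $F$ must be negative on this $z_I$. If none were, then $u+z_I\in C$ for a sufficiently large $u$ in the relative interior of $F$. The inequalities defining $F$ ignore $z$, so $u+z_I$ would lie in $F$, and $z_I$ in its span. Thus $F$ and $z_{S'}$ form a one-level lock. This contradiction proves the claim.

Fix an integer point in the relative interior of each face of $C$, and let $u^\ell$ be the point for $F_{\ell+1}$. Inequalities in $J_\ell$ are at least 1 on $u^\ell$, and those in later sets vanish on it. So the integer vector $e=\sum_\ell\lceil c_1\sigma_\ell\rceil u^\ell$ lies in $C$. Since all thresholds are at least $1/(4k)$, it satisfies
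$$c_1\sigma(a)\le a\cdot e=O(\sigma(a))\quad\text{for all loud }a.\tag{3}$$

*Step 4: splitting the tables.* Let $\varepsilon=2^{-2^k-k-1}$. We claim that some member $p^*$ has in-degree and out-degree at least $\varepsilon|P|$ in one color $I$.

Otherwise, record for each member and color a direction in which its degree is smaller than this. Some set $V$ of at least $|P|/2^{2^k}$ members has identical records. Each color has at most $\varepsilon|P||V|$ pairs inside $V$, for a total of at most $|V|^2/2$. This is impossible when $|V|>2$.

Choose disjoint lists $P'$ of out-neighbors and $P''$ of in-neighbors of $p^*$ in color $I$, each a constant fraction of $P$. Form the two lists of points
$$p^*+e+(p-p^*)_I\quad(p\in P'),\qquad\quad p^*+e+(p-p^*)_{S\setminus I}\quad(p\in P'').$$
The second expression equals $p+e+(p^*-p)_I$. All these points therefore satisfy the loud inequalities, by (2) and (3). They satisfy the quiet ones because each is a mixture plus $e\in C$. Their entries are at most $2^{L+O(1)}$ in absolute value.

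The first list agrees outside $I$, and the second outside $S\setminus I$. Apply the induction hypothesis to both. For loud $a$, request slack $\lceil M\sigma(a)\rceil$ on a side containing a table spread at $\sigma(a)$. In all other cases request 0. The resulting points have the form
$$q'=p^*+e+(q-p^*)_I,\qquad q''=p^*+e+(q-p^*)_{S\setminus I},$$
where $q$ is a mixture that takes its blocks in $S$ from distinct members of $P$.

Since $q=q'+q''-p^*-2e$, every loud $a$ satisfies $a\cdot q\ge(M-O(1))\,\sigma(a)$. For large $M$, this is at least $4k\sigma(a)\ge\theta_a$. Step 1 covers the quiet inequalities. ∎

### D. Proof of the Dichotomy

*Proof of Theorem 3.* Take $W$ and $D$ from Lemma 3.

Suppose there is no lock, and consider a hidden join of size $h$. At least $h/|W|$ of its members lie in one set $w+D(C\cap\mathbb Z^d)$. Apply Lemma 5 to the points $(p-w)/D$, with $S=\{1,\dots,k\}$ and all $\theta_a=0$. If $h$ exceeds a suitable polynomial in $L$, we obtain a mixture $q\in C$ with distinct indices. Then $w+Dq$ is a solution that contradicts Definition 2. Hence $h(L)=L^{O(1)}$, and Theorem 2 applies.

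Suppose there is a lock on $S$. Fix $w\in W$ and an integer $E$ exceeding $|a\cdot(w-w')|$ for all $a\in\mathcal A$ and $w'\in W$. With $p^t$ from Lemma 4, the points $w+DEp^t$ are solutions. A mixture of them with unequal indices on $S$ has the form $w+DEq$, where $a\cdot q\le-1$ for some $a$. It lies in none of the sets $w'+C$, so it is not a solution. This gives a hidden join of size $2^b$ with $O(b)$-bit entries, and Theorem 1 applies.

For decidability, levels that cut no set can be dropped, so we may assume $R\le2^k$. Enumerate $S$, the chain of faces, and the level and inequality that cut each $I$. Each choice leaves a linear feasibility problem in the $z^\ell$. ∎

## VI. Applications

### A. Optimization

To maximize a linear function of the table columns, add the constraint that it is at least a new parameter. Binary search finds the optimum with $O(L)$ instances of the extended query. Conversely, the optimum decides every such instance. Theorem 3, applied to the extended query, therefore classifies optimization for ILP queries as well.

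### B. Tables as Variable Domains

**Corollary 1.** Consider the query $Ax\ge y$, where $A$ is fixed and every table has one column. It has a lock exactly when some vector $z$, with at least two nonzero entries, has the following property: for every nonempty proper subset $I$ of its support, some row $a$ of $A$ satisfies $a\cdot z=0>a\cdot z_I$.

*Proof.* Since $y$ is free, every set of rows is the set of tight inequalities of a face. The condition thus describes the one-level locks.

Given any lock on $S$, let $z^\ell$ be its first nonzero vector, with support $S'$. An inequality that ignores $z^\ell$ has zero coefficients on $S'$. So subsets of $S'$ can only be cut at level $\ell$. The set $S'$ itself cannot be cut there, so $S'=S$, and level $\ell$ alone is a lock. ∎

**Example 1 (Two Variables per Inequality).** Suppose also that each row of $A$ has at most two nonzero entries. Given $z$, view each row whose two terms are nonzero and cancel as an arc from the negative term to the positive one. Corollary 1 asks for these arcs to be strongly connected on the support of $z$.

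In that case there is a simple cycle of rows. Dividing each row by the size of its terms makes them sum to zero. Conversely, suppose positive multiples of the rows of a simple cycle sum to zero. Orient the cycle, and let $z_i$ be the reciprocal of the coefficient of $x_i$ in the scaled row entering $i$. This is a lock.

Hence any fixed system of this kind without such a cycle is solved in expected time $L^{O(1)}$ after indexing, whatever its constraint graph.

### C. Queries with Locks

**Corollary 2.** Fix an ILP query and a set $Q$ of tables that meets every lock. After indexing, instances are solved in expected time $n^{|Q|}L^{O(1)}$.

*Proof.* Enumerate the rows of the tables in $Q$ and treat them as parameters. The cone is unchanged, and no lock remains. Apply Theorem 3, or a single lookup or test if fewer than two tables remain. ∎

In Section II, a lock must use both inequalities, so its direction is a multiple of $(1,-2,1)$. Any one supplier meets it. On $O(\log n)$-bit data, the three-supplier problem therefore takes near-linear time, which is optimal in our model up to logarithmic factors.

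### D. Portfolio Management

Consider the portfolio problem of [1], with a fixed number $k$ of stocks, fixed amounts, and a lower bound on profit. Assume that stock attributes and quotes are stored in one table. Then $h(L)=O(1)$.

Indeed, by Ramsey's theorem, any long enough list of solutions contains $2k+1$ solutions with the following properties:

- Each capitalization field is constant.
- Each identifier or sector field is constant, or its value in each solution occurs in no field of that kind in the others.
- Each position's contribution to profit is monotone along the list.

Take the $k$ rows from distinct solutions, each on the side of the middle solution where its contribution is no smaller. The mixture has at least the profit of the middle solution. It also has no new equalities between identifiers or between sectors, so it is feasible. By Lemma 2, each profit bound is decided with $O(\log^{k-1}n)$ expected lookups.

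## VII. Related Work

The logic and the separation between solver and table procedure come from [1]. That paper gives complexity bounds and experiments, but does not analyze how much data a lazy solver needs.

Gokaj and Künnemann [6] show that $k$-SUM is complete for existential linear arithmetic sentences over $k$ tables. Structural algorithms are known for additive inequalities [7] and comparisons [8], and there is a conditional near-linear-time dichotomy for intersection joins [9]. These works include the cost of reading the input. We study the cost after indexing. Minesweeper [10] also learns empty regions from indexes, and bounds its running time on equality joins in terms of certificate size.

Lenstra [11] solves integer programs of fixed dimension in polynomial time. Theorem 3 identifies the fixed systems for which a time bound polynomial in the bit length survives when variables range over separately indexed tables. Work on distributed optimization [12], [13] spreads the constraints among the parties, whereas we spread the domains of the variables.

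Several of our tools are borrowed. For two tables, a hidden join is an induced matching, and Lemma 1 is the known link between induced matchings and small neighborhood representatives [14]. The protocol of Theorem 1 follows the halving method of Aho, Ullman and Yannakakis [15]. Sampling violators goes back to Clarkson [16], and Lemma 2 uses Seidel's backwards analysis [17]. Progressive algorithms [18] also bound a candidate-and-witness loop through forbidden patterns. The digit construction in Lemma 4 is in the style of Erdős and Turán [19]. To our knowledge, the characterization for $k$ tables, the recursive procedure, the lock criterion and Lemma 5 are new.

## VIII. Conclusions and Future Work

For fixed existential queries over separately indexed tables, hidden joins determine the necessary traffic up to a factor $O(L^2)$, and the running time up to a polynomial. For ILP queries, a decidable geometric condition separates polylogarithmic time from linear traffic on $O(\log n)$-bit data.

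Three questions remain open:

- Does the gap of Theorem 3 hold for arbitrary Boolean structure? Theorems 1 and 2 cover that case, but Lemma 5 uses convexity.
- How far can the exponents be reduced? Those in our proofs grow quickly with the query.
- Which queries with locks can be solved in near-linear time? Corollary 2 gives only a sufficient condition.
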